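# Where SGD Settles, Batch Size over Learning Rate Bounds the Stable Rank and the Norm of Normalized Deep ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) under the square loss for bias-free, fully connected ReLU binary classifiers of depth $L$ on unit-norm inputs. Each weight matrix is kept at unit Frobenius norm, and one trainable scalar $\rho$ carries the scale. With learning rate $\eta$ and batch size $B$, we show that SGD can settle only where the stable ranks of all layers sum to at most $L+O(B/\eta)$ and where $|\rho|\le\frac32(1+O(B/(\eta L)))^{L/2}$.

We prove this in two senses. For $B=1$ and no weight decay, it holds at the limit of every run whose residuals are summable and not eventually zero, and the constant in the norm bound is optimal. For any batch size, any weight decay and $\eta$ below an absolute constant, it holds with high probability at some iterate of any run that stays close to a quasi-interpolating solution, at a steady loss, for logarithmically many epochs. Both results concern the actual iterates and allow solutions at ReLU kinks. Neither bound depends on width, data or initialization.

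Full-batch gradient descent obeys no such bound. The norm bound gives a distribution-free generalization guarantee for these runs. For $B=1$ and small $\eta$, its sample size is optimal up to a factor $O(L)$ over worst-case initializations.

## 1 Introduction

Small batches and large learning rates are thought to regularize deep networks. Xu, Rangamani, Liao, Galanti and Poggio [1] gave this idea a concrete setting. They write a ReLU network as a scale $\rho$ times a network with normalized layers, and train it with the square loss. They argue that generalization is governed by $\rho$, and that weight decay or a small initialization keeps $\rho$ small. Separately, they prove that under weight decay a point fixed by every minibatch, with nonzero outputs, has weight matrices of rank at most two. From this they predict a low-rank bias specific to SGD, and a noise that never dies out.

Generic data admit no such fixed point, so their lemma does not describe the networks that SGD produces. How large can the rank of those networks be? And does the mechanism that limits the rank have anything to do with $\rho$?

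We show that one quantity controls both. In normalized coordinates, the squared gradient norm at *any single fitted example* is at least the total excess stable rank. It is also at least $L(|\rho|^{2/L}-1)$, which is the usual weight decay penalty of the layer-balanced network minus $L$. SGD cannot settle where all these gradients are large. The ratio $B/\eta$ therefore acts as a budget for both rank and norm, even without weight decay and whatever the initial scale.

**Contributions** For bias-free, fully connected, layer-normalized binary classifiers on unit-norm inputs:

- We bound every per-sample gradient from below by rank and by norm (Theorem 1).
- We bound rank and norm for summably convergent, non-terminating runs with $B=1$ and no weight decay (Theorem 2). We do the same for runs that hover near a solution, with any batch size and weight decay and small $\eta$ (Theorem 3). We assume neither differentiability nor a nondegenerate Hessian.
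- Without assuming a nearby solution, we show that a layer cannot keep stable rank much above $B/(\eta\varepsilon)$ while typical margins stay about $\varepsilon$ away from $\{0,1\}$, provided $\eta\varepsilon$ is small (Theorem 4).
- We deduce a generalization bound for the runs of Theorems 2 and 3 in terms of $B$, $\eta$, $L$ and the sample size (Corollary 1).
- We give examples that match the rank and norm bounds, and the sample size when $B=1$. At the same learning rate, gradient descent (GD) can converge to arbitrarily high rank (Theorem 5).

## 2 Related Work

The closest rank bound is due to Galanti et al. [2]. With weight decay $\lambda$, old updates are forgotten, so a dense layer is $\epsilon$-close to rank $O(B\log(1/\epsilon)/(\eta\lambda))$. Their result covers many architectures and needs no convergence. However, it holds one layer at a time and becomes empty as $\lambda\to0$. Our bounds concern stable rank in normalized networks. They contain no $\lambda$, and those of Theorems 2 and 3 hold for the sum over layers. Theorem 4 adapts the unrolling argument of [2]. Other results derive low rank from weight decay in two-layer networks [3] or from global norm minimality [4].

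Dynamical stability of SGD is usually studied by linearizing at a smooth minimum [5, 6, 7]. Chemnitz and Engel [8] relate the linear and nonlinear dynamics for smooth models. Miyagawa [9] bounds a symmetry-invariant flatness by batch size and learning rate for a linearized SGD on a quotient space. We instead use the distance identity of online gradient descent [10], read as a bound on the gradients, together with the semismoothness [11] of ReLU networks.

Wu and Su [7] show that stable minima of two-layer networks generalize when the inputs are uniform on a sphere. Without normalization, such results need conditions on the data. The flattest interpolant can memorize at every depth [12], and stable minima can suffer from the curse of dimensionality [13]. The Cauchy–Schwarz step in Theorem 1 is the one that Wen, Li and Ma [12] use to show that memorizing networks are flattest. In normalized coordinates it leads to the opposite conclusion. Scale-invariant flatness has been proposed as a complexity measure [14], and normalization with weight decay is known to reduce it [15].

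## 3 Problem Setup

### 3.1 Assumptions

The network is fully connected, with depth $L\ge2$, arbitrary widths, a scalar output and no biases. A first-layer bias can be included as a constant input coordinate. The $N\ge2$ training examples satisfy $\|x_n\|=1$ and $y_n=\pm1$. Unless stated otherwise, a minibatch $\mathcal B$ consists of $B\le N$ indices drawn independently and uniformly. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $C$ denotes a sufficiently large absolute constant.

### 3.2 Normalized SGD under the Square Loss

The parameters are $\theta=(\rho,V_1,\dots,V_L)$ with $\|V_k\|=1$. The network computes $\rho f_V(x)$, where $f_V(x)=V_L\sigma(V_{L-1}\cdots\sigma(V_1x))$ and $\sigma$ is the ReLU. Margins, residuals and training loss are
$$m_n=y_n\rho f_V(x_n),\qquad r_n=m_n-1,\qquad \ell(\theta)=\frac1N\sum_n r_n^2 .$$
The objective is $\ell(\theta)+\lambda\rho^2$ with $\lambda\ge0$.

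**Gradients.** For one example, let $D_k$ be the diagonal gate matrix of layer $k$. An entry is $1$ for a positive preactivation, $0$ for a negative one, and any fixed value in $[0,1]$ at zero. Put
$$h_0=x,\qquad h_k=D_kV_kh_{k-1},\qquad a_L=y\rho,\qquad a_k=D_kV_{k+1}^\top a_{k+1}.$$
Backpropagation gives $\partial m/\partial V_k=a_kh_{k-1}^\top$, and $a_k^\top V_kh_{k-1}=m$. The gradient in $\rho$ and the gradients tangent to the spheres are therefore
$$g_0=yf_V(x),\qquad g_k=a_kh_{k-1}^\top-mV_k,\qquad \|g_k\|^2=\|a_k\|^2\|h_{k-1}\|^2-m^2\le\rho^2. \tag{1}$$
We write $g_{n,k}$ for example $n$, and $S_n(\theta)=\sum_{k=1}^L\|g_{n,k}\|^2$.

**The update.** With $G_k=\frac2B\sum_{n\in\mathcal B}r_ng_{n,k}$, one step is
$$\rho'=\rho-\eta(G_0+2\lambda\rho),\qquad V_k'=\frac{V_k-\eta G_k}{\sqrt{1+\eta^2\|G_k\|^2}} . \tag{2}$$
This is the Lagrange multiplier step of [1], followed by a rescaling that enforces the constraint exactly. We denote the batch loss at step $t$ by $b_t=\frac1B\sum_{n\in\mathcal B_t}r_n(\theta_t)^2$.

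**Rank and norm.** The stable rank of a layer is $\operatorname{sr}(V_k)=1/\|V_k\|_{\rm op}^2$. Define
$$\mathcal R(\theta)=\sum_{k=1}^L(\operatorname{sr}(V_k)-1),\qquad \mathcal W(\theta)=L(|\rho|^{2/L}-1).$$

## 4 SGD Noise Dominates Rank and Norm

**Theorem 1.** *For every $\theta$, every example with margin $m$, and every layer $k$,*
$$\|g_k\|^2\ge m^2(\operatorname{sr}(V_k)-1).$$
*If $m\neq0$, then also*
$$\sum_{k=1}^L\|g_k\|^2\ge m^2L\big(|\rho/m|^{2/L}-1\big).$$

*Proof.* We have $|m|\le\|a_k\|\,\|V_k\|_{\rm op}\|h_{k-1}\|$. With (1) this gives the first claim.

For $k<L$, the vector $a_k$ vanishes wherever $V_kh_{k-1}$ is negative. Hence $m=a_k^\top h_k$ and $\|a_k\|\|h_k\|\ge|m|$. Regrouping the factors,
$$\prod_{k=1}^L\|a_k\|\|h_{k-1}\|=\|h_0\|\,|a_L|\prod_{k=1}^{L-1}\|a_k\|\|h_k\|\ge|\rho|\,|m|^{L-1}.$$
The arithmetic–geometric mean inequality and (1) give the second claim. ∎

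**Remarks**

- A single example detects the whole network, including the neurons that are inactive on it. Those neurons use up part of each layer's unit norm, which makes the active weights smaller and the output more sensitive to them.
- Suppose the full objective is stationary in $\rho$. Then $\frac1N\sum_n r_nm_n=-\lambda\rho^2$, so
$$\mathbb E\sum_{k\ge1}\|G_k\|^2\ge\frac4{BN}\sum_nr_n^2S_n\ge\frac{4\lambda^2\rho^4}{B}\,\mathcal R(\theta).$$
This quantifies the intrinsic noise predicted in [1].

## 5 Dynamics: Low Rank and Small $\rho$

### 5.1 One Step of SGD

Fix a reference point $\bar\theta=(\bar\rho,\bar V)$ with residuals $\bar r_n$. Put $c_k=\langle V_k,\bar V_k\rangle$, $\Lambda=2L(|\bar\rho|+1)$, and
$$d(\theta)^2=(\rho-\bar\rho)^2+\sum_k\|V_k-\bar V_k\|^2,\qquad \Psi(\theta)=(\rho-\bar\rho)^2-2\sum_k\log c_k .$$
Note that $\|V_k-\bar V_k\|^2=2(1-c_k)$. So $d\le1$ implies $c_k\ge\frac12$ and $d^2\le\Psi\le2d^2$.

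Call $\theta$ *compatible* with $\bar\theta$ if, on the training inputs, every preactivation that is nonzero at $\bar\theta$ has the same sign at $\theta$. Preactivations that vanish at $\bar\theta$ are unconstrained. Thus all points close enough to $\bar\theta$ are compatible with it, even when $\bar\theta$ lies on a kink.

**Lemma 1.** *Let $\theta$ be compatible with $\bar\theta$, let $\theta'$ be given by (2), and assume $d(\theta),d(\theta')\le1$. Then there are numbers $|e_n|\le\Lambda d(\theta)^2$ such that*
$$\Psi(\theta')-\Psi(\theta)\ge\gamma-\frac{4\eta}B\sum_{n\in\mathcal B}r_n(r_n-\bar r_n-e_n)-4\eta\lambda\rho(\rho-\bar\rho),$$
*where $\gamma=\eta^2(G_0+2\lambda\rho)^2+\sum_{k\ge1}\log(1+\eta^2\|G_k\|^2)$.*

*Proof.* By (2), $c_k'=(c_k-\eta\langle G_k,\bar V_k\rangle)/\sqrt{1+\eta^2\|G_k\|^2}$. Using $-\log(1-u)\ge u$ and expanding $(\rho'-\bar\rho)^2$, we get
$$\Psi(\theta')-\Psi(\theta)\ge\gamma-4\eta\lambda\rho(\rho-\bar\rho)+\frac{4\eta}B\sum_{n\in\mathcal B}r_nA_n,\qquad A_n=g_{n,0}(\bar\rho-\rho)+\sum_{k\ge1}\frac{\langle g_{n,k},\bar V_k\rangle}{c_k}.$$
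It remains to show that $|A_n-(\bar r_n-r_n)|\le\Lambda d^2$.

Let $p$ be the margin of example $n$ with the gates frozen at their values at $\theta$. It is multilinear in $(\rho,V_1,\dots,V_L)$, and $|p|\le|\rho|\prod_k\|V_k\|$. Compatibility gives $D_k\bar z=\sigma(\bar z)$ for each preactivation vector $\bar z$ at $\bar\theta$. By induction over layers, $p$ equals the true margin at $\bar\theta$ as well as at $\theta$.

Let $\Delta_k=\bar V_k-V_k$. Along the segment from $\theta$ to $\bar\theta$, the second derivative of $p$ is at most
$$(|\bar\rho|+1)\Big(|\bar\rho-\rho|+\sum_k\|\Delta_k\|\Big)^2\le(|\bar\rho|+1)(L+1)d^2$$
in absolute value. So $\bar r_n-r_n$ differs from $\langle\nabla p(\theta),\bar\theta-\theta\rangle$ by at most half of this.

Since $g_{n,k}\perp V_k$,
$$\langle g_{n,k},\bar V_k\rangle=\langle g_{n,k},\Delta_k\rangle=\langle\nabla_{V_k}p,\Delta_k\rangle+\tfrac12m_n\|\Delta_k\|^2 .$$
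Also $|\langle g_{n,k},\bar V_k\rangle|\le|\rho|$, $|m_n|\le|\rho|$ and $0\le1/c_k-1\le\|\Delta_k\|^2$. Hence $A_n$ differs from $\langle\nabla p(\theta),\bar\theta-\theta\rangle$ by at most $\frac32(|\bar\rho|+1)d^2$. The two errors sum to at most $\Lambda d^2$. ∎

### 5.2 Convergent Runs

The next theorem is deterministic. Its summability hypothesis holds whenever the loss decays geometrically.

**Theorem 2.** *Let $B=1$ and $\lambda=0$, with any initialization and any order of the examples. Suppose that $\sum_t\sqrt{b_t}<\infty$ and that $b_t>0$ infinitely often. Then $\theta_t$ converges to a point $\theta_\infty$ with*
$$\max\{\mathcal R(\theta_\infty),\mathcal W(\theta_\infty)\}+\rho_\infty^{-2}\le\frac1\eta .$$
*In particular, $\sum_k\operatorname{sr}(V_k)\le L+1/\eta$ and $|\rho|\le(1+1/(\eta L))^{L/2}$ at the limit.*

*Proof.* We have $|\rho_{t+1}-\rho_t|\le2\eta\sqrt{b_t}$, so $\rho_t$ converges. By (1), the steps of each $V_k$ are then $O(\sqrt{b_t})$, so $\theta_t$ converges. Take $\bar\theta=\theta_\infty$.

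Eventually Lemma 1 applies, and only examples that recur infinitely often are drawn. These have $\bar r_n=0$, so in particular $\rho_\infty\ne0$. Put
$$E_T=\sum_{t\ge T}b_t>0,\qquad \epsilon_T=4\eta\Lambda\sum_{t\ge T}\sqrt{b_t},\qquad P_T=\sup_{t\ge T}\Psi(\theta_t).$$
Sum Lemma 1 over $t\ge T$ and use $\Psi(\theta_t)\to0$:
$$\Psi(\theta_T)+\sum_{t\ge T}\gamma_t\le4\eta E_T+\epsilon_TP_T. \tag{3}$$
The right side is nonincreasing in $T$, so $P_T\le4\eta E_T+\epsilon_TP_T$. Since $\epsilon_T\to0$, we have $P_T\le8\eta E_T$ for large $T$. Then (3) yields
$$\sum_{t\ge T}\gamma_t\le(4\eta+o(1))E_T .$$

Let $n$ be the example drawn at time $t$. The gradients $G_k$ tend to zero, so $\gamma_t=(4\eta^2-o(1))\,b_t\,(S_n+g_{n,0}^2)$. Since $m_n\to1$, Theorem 1 gives
$$S_n+g_{n,0}^2\ge\max\{\mathcal R(\theta_\infty),\mathcal W(\theta_\infty)\}+\rho_\infty^{-2}-o(1).$$
Substitute this, divide by $4\eta^2E_T$, and let $T\to\infty$. ∎

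### 5.3 Cancellation within a Minibatch

For $B>1$, large gradients may cancel inside a batch. The next lemma limits this without any upper bound on the gradients. It uses an inequality of Montgomery-Smith [16]: the partial sums $Z_j$ of i.i.d. random vectors satisfy $\Pr(\max_{j\le B}\|Z_j\|>u)\le9\Pr(\|Z_B\|>u/30)$.

**Lemma 2.** *There is an absolute $c_0\in(0,1]$ such that for i.i.d. Euclidean vectors $X_1,\dots,X_B$ with sum $Z$,*
$$\mathbb E\min(\|Z\|^2,1)\ge c_0\,\mu,\qquad \mu:=\min\big(1,\;B\,\mathbb E\min(\|X_1\|^2,1)\big).$$

*Proof.* Let $\pi=\Pr(\|X_1\|>1)$. Suppose first that $B\pi>\mu/260$. Then with probability at least $\mu/520$ some $\|X_i\|$ exceeds $1$, and so some partial sum has norm above $\frac12$. By [16], $\Pr(\|Z\|>1/60)\ge\mu/4680$.

Now suppose $B\pi\le\mu/260$. Let $Y_i=X_i\mathbf 1\{\|X_i\|\le1\}$, $U=\|\sum_iY_i\|^2$ and $v=\mathbb EU$. Then $v\ge B\,\mathbb E\|Y_1\|^2\ge\mu/2$. The centered sum has fourth moment at most $4v+3v^2$, and the mean has squared norm at most $v$. Thus $\mathbb EU^2\le32(v+v^2)$. By Cauchy–Schwarz,
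$$\mathbb E\min(U,1)\ge\mathbb E\frac U{1+U}\ge\frac{v^2}{v+\mathbb EU^2}\ge\frac{\min(v,1)}{65}\ge\frac\mu{130}.$$
Finally, $\|Z\|^2=U$ except with probability at most $B\pi\le\mu/260$. ∎

We also use two standard tail bounds. Let $U_j\in[0,1]$ be a finite adapted sequence with conditional means $\mu_j$. Each of the inequalities
$$\sum_jU_j\ge\tfrac12\sum_j\mu_j-x,\qquad \sum_jU_j\le2\sum_j\mu_j+x \tag{4}$$
holds with probability at least $1-e^{-x}$. They follow from Markov's inequality, because $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$.

### 5.4 Hovering Runs

With weight decay, SGD generically keeps fluctuating, so we need a finite-time notion of having settled. Time $0$ below can be any moment of training.

**Definition 1 (Hovering).** Let $\ell=\ell(\theta_0)>0$. The run *hovers* for $T$ steps if there is a point $\bar\theta$, which may depend on the whole run, such that for all $0\le t\le T$:

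- (H1) $\ell/2\le\ell(\theta_t)\le2\ell$, and $|r_n(\theta_t)|\le\frac12$ for all $n$;
- (H2) $\ell(\bar\theta)\le2\ell$, and $\theta_t$ is compatible with $\bar\theta$;
- (H3) $\Lambda d(\theta_t)^2\le\sqrt\ell$, $\ \lambda|\rho_t||\rho_t-\bar\rho|\le\ell$, and $d(\theta_T)^2\le\eta T\ell$.

In one case this reduces to a condition on the loss curve alone. Let $\lambda=0$, and let $\theta_0$ be sufficiently close to an interpolant with no zero preactivation. Take $\bar\theta=\theta_T$. If the loss stays within a factor of two of $\ell$, then $d(\theta_t)=O(\sqrt\ell)$ for fixed $T$, and all the other conditions hold.

**Theorem 3.** *Let $\lambda\ge0$, $\eta\le1/C$, $\delta\in(0,1)$ and $T\ge C(N/B)\log(N/\delta)$. From any $\theta_0$, with probability at least $1-\delta$, the following holds. If the run hovers for $T$ steps, then some $t<T$ satisfies*
$$\mathcal R(\theta_t)\le\frac{CB}\eta,\qquad|\rho_t|\le\frac32\Big(1+\frac{CB}{\eta L}\Big)^{L/2}.$$

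*Proof.* Let $s=273B/(c_0\eta)$. By Theorem 1 and (H1), it suffices to find $t<T$ and $n$ with $S_n(\theta_t)<s$.

Put $x=\log((N+2)/\delta)$. The assumption on $T$ gives $x\le c_0BT/(16N)$. We apply (4) to $N+2$ sequences, none of which involves $\bar\theta$, and work on the event that all these applications succeed. Suppose that the run hovers and that $S_n(\theta_t)\ge s$ for all $n$ and all $t<T$. We bound $\sum_t\gamma_t$ in two ways.

*Upper bound.* Apply (4) to the $BT$ individual draws. First, each example is drawn at most $3BT/N$ times. Hence $\sum_t\frac1B\sum_{n\in\mathcal B_t}\bar r_n^2\le6T\ell$. Second, the variables $r_n^2/(N\ell(\theta_t))$, with $0/0=0$, lie in $[0,1]$ and have conditional mean at most $1/N$. Their sum is at most $3BT/N$, so $\sum_tb_t\le6T\ell$.

We also have $r(r-\bar r-e)\le2r^2+\frac12\bar r^2+\frac12e^2$, and $e_n^2\le\ell$ by (H3). Summing Lemma 1 gives
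$$\sum_{t<T}\gamma_t\le2\eta T\ell+4\eta\big(12+3+\tfrac12\big)T\ell+4\eta T\ell=68\,\eta T\ell. \tag{5}$$

*Lower bound.* Let $A=\min(2N\ell,B)$, so that every $r_n^2\le A$. For each draw $n$ at time $t$, put $X=r_n(g_{n,1},\dots,g_{n,L})/\sqrt{sA}$. Let $Z_t$ be the sum of these vectors over the batch. Then $\min(\|X\|^2,1)\ge r_n^2/A$.

By Lemma 2, $U_t=\min(\|Z_t\|^2,1)$ has conditional mean at least $c_0q$, where $q=B\ell/(2A)\in[B/(4N),1]$. So (4) gives $\sum_tU_t\ge c_0qT/4$.

Now $\eta^2\sum_{k\ge1}\|G_k\|^2=\kappa\|Z_t\|^2$, where $\kappa=4\eta^2sA/B^2\le1$ because $\eta\le1/C$. Therefore $\gamma_t\ge\log(1+\kappa\|Z_t\|^2)\ge\kappa U_t/2$, and
$$\sum_{t<T}\gamma_t\ge\frac{\kappa c_0qT}8=\frac{273}4\,\eta T\ell .$$
This contradicts (5). ∎

### 5.5 Runs Far from a Solution

While residuals are not small, the rank is limited even without a reference point. The denominator in (2) shrinks the old weights at a rate set by the noise, so the noise acts as weight decay. By Theorem 1, this rate grows with the rank.

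Let $u_n=|m_n(m_n-1)|$ and $K\ge1$. Call $\theta$ *$(\varepsilon,K)$-noisy* if at least $N/K$ examples have $u_n\ge\varepsilon$, and $\frac1N\sum_nu_n\le K\varepsilon$.

**Theorem 4.** *Fix a layer $k$, any $\lambda\ge0$, any $\theta_0$ and $\delta\in(0,1)$. Let the integer $T$ satisfy $CK^2/\delta\le\eta\varepsilon T\le1/(4\eta\varepsilon)$. With probability at least $1-\delta$, if $\theta_0,\dots,\theta_{T-1}$ are all $(\varepsilon,K)$-noisy, then $\operatorname{sr}(V_k)\le2BT$ at some time $t\le T$.*

For fixed $K$ and $\delta$ and small $\eta\varepsilon$, this gives stable rank $O(B/(\eta\varepsilon))$ within $O(1/(\eta\varepsilon))$ steps.

*Proof.* Write $V_t$ and $G_t$ for layer $k$ at time $t$, and let $p_t=\frac2B\sum_{n\in\mathcal B_t}r_nm_n$. By (1), $G_t+p_tV_t$ has rank at most $B$. Unrolling (2), we obtain
$$V_T=\Pi\,V_0+(\text{a matrix of rank at most }BT),\qquad \Pi=\prod_{t<T}\frac{1+\eta p_t}{\sqrt{1+\eta^2\|G_t\|^2}}.$$
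The Eckart–Young theorem gives $1-\Pi^2\le BT/\operatorname{sr}(V_T)$.

Suppose that the iterates are noisy and that $\operatorname{sr}(V_t)>2BT$ for all $t\le T$. Then $\Pi^2>\frac12$. With $U_t=\min(\eta^2\|G_t\|^2,1)$, this implies
$$(\log2)\sum_tU_t\le\log2+2\eta\sum_t|p_t| .$$
At a noisy iterate, $\mathbb E|p_t|\le2K\varepsilon$. Put $w=\eta\varepsilon T$. By Markov's inequality, outside an event of probability $\delta/2$ we get $\sum_tU_t\le1+12Kw/\delta$.

For the other direction, $\eta G_t$ is a sum of $B$ i.i.d. terms $X=2\eta r_ng_{n,k}/B$. By Theorem 1, $\|X\|^2\ge4\eta^2u_n^2T/B$. Since $4\eta^2\varepsilon^2T\le1$, Lemma 2 shows that $U_t$ has conditional mean at least $4c_0\eta^2\varepsilon^2T/K$. By (4), outside another event of probability $\delta/2$,
$$\sum_tU_t\ge2c_0w^2/K-\log(2/\delta).$$
The two estimates are incompatible when $w\ge CK^2/\delta$. ∎

## 6 Generalization

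In [1], the generalization bound is evaluated at a value of $\rho$ measured after training. Theorems 2 and 3 bound that value in advance. Let $\operatorname{err}(\theta)=\Pr(y\rho f_V(x)\le0)$.

**Corollary 1.** *Draw the training set i.i.d. from any distribution with unit-norm inputs and labels $\pm1$. Consider either the limit in Theorem 2, with $P=(1+1/(\eta L))^{L/2}$, or an iterate provided by Theorem 3, with $P=\frac32(1+CB/(\eta L))^{L/2}$. With probability at least $1-\delta$ over the training set, every such point satisfies*
$$\operatorname{err}(\theta)\le\frac{4P(\sqrt{2L\log2}+1)}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}} .$$

*Proof.* These points have $|\rho|\le P$ and all margins at least $\frac12$. By [17, Theorem 1], the networks with $|\rho|\le P$ have Rademacher complexity at most $P(\sqrt{2L\log2}+1)/\sqrt N$. Apply the Rademacher bound [18, Theorem 3.3] to the ramp loss at margin $\frac12$. That loss is $2$-Lipschitz and vanishes on the training set. ∎

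**Remarks**

- For $B=1$, the first value of $P$ is at most $e^{1/(2\eta)}$ at every depth.
- If the labels are independent fair coins, every network has error at least $\frac12$. So once $N\ge C(LP^2+\log(1/\delta))$, with probability at least $1-\delta$ no run converges in the sense of Theorem 2, however wide the network is.

## 7 Sharpness, and the Difference between SGD and GD

Let $\lambda=0$. Call an interpolant $\theta^*$ *attracting* if the following holds for every neighborhood of $\theta^*$ and every $\delta>0$. A run started close enough to $\theta^*$ stays in that neighborhood and has $\sum_t\sqrt{\ell(\theta_t)}<\infty$, with probability at least $1-\delta$.

Let $H_{nn'}=\sum_{k=0}^L\langle g_{n,k},g_{n',k}\rangle$ be the Gram matrix at $\theta^*$. The next lemma is a standard local argument.

**Lemma 3.** *Suppose that no preactivation vanishes at the interpolant $\theta^*$ and that the distinct training inputs are linearly independent. If*
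$$\eta\Big(\frac{\max_nH_{nn}}B+\Big(1-\frac1B\Big)\frac{\|H\|_{\rm op}}N\Big)<1,$$
*then $\theta^*$ is attracting. For full-batch GD, the condition $\eta\|H\|_{\rm op}<N$ suffices.*

*Proof.* If $H\alpha=0$, the $\rho$-component gives $\sum_n\alpha_n=0$. The first layer then gives $\sum_n\alpha_na_{n,1}x_n^\top=0$. Each $a_{n,1}$ is nonzero, so $\alpha$ sums to zero over each group of repeated examples. Hence every residual vector $r$ lies in the range of $H$, and $Q=r^\top H^+r$ is comparable to $\ell$.

The network is smooth near $\theta^*$, so one step gives $r'=r-\frac{2\eta}B\sum_{n\in\mathcal B}r_nH_{\cdot n}+o(\|r\|)$ as $\theta\to\theta^*$. Therefore
$$\mathbb EQ'=Q-4\eta\ell+4\eta^2\Big(\frac1{BN}\sum_nr_n^2H_{nn}+\Big(1-\frac1B\Big)\frac{r^\top Hr}{N^2}\Big)+o(\ell).$$
In a small neighborhood this is at most $(1-c)Q$ for some $c>0$. Each step has length $O(\sqrt Q)$. So up to the exit time, both $\sum_t\sqrt{Q_t}$ and the path length have expectation $O(\sqrt{Q_0})$. Markov's inequality completes the proof. For GD, replace $1/B$ by $0$. ∎

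**Theorem 5.** *Let $\lambda=0$.*

*(a) On $N$ orthonormal inputs with any labels, there are interpolants with $\rho$ arbitrarily close to $N^{L/2}$, and $\operatorname{sr}(V_k)$ arbitrarily close to $N$ for all $k<L$, that are attracting:*

- *for $B=1$, whenever $\eta\,(L(N-1)+N^{-L})<1$;*
- *for batch size $B$, whenever $\eta L(N/B+1)<1$;*
- *for full-batch GD, whenever $\eta L<1$.*

*(b) Let the integer $M$ satisfy $M^{1/L}<\frac1{\eta(L+1)}-2$. There is a distribution, linearly separable with margin $\frac12$, with the following property. Every sample of size $N\le M/2$ has an interpolant that is attracting for every $B$ and has $\operatorname{err}\ge\frac14$ throughout a neighborhood.*

*Proof.* In both parts we specify unnormalized matrices $W_k$, and set $V_k=W_k/\|W_k\|$ and $\rho=\prod_k\|W_k\|$.

(a) Take the inputs as the standard basis, and let $J$ be the all-ones matrix. Set $W_k=I-\tau(J-I)$ for $k<L$ and $W_L=(y_1,\dots,y_N)$, with $\tau>0$ small. Example $n$ activates only neuron $n$ in each layer. The network interpolates, and no preactivation vanishes.

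As $\tau\to0$, we have $\rho\to N^{L/2}$ and $\operatorname{sr}(V_k)\to N$ for $k<L$. In each layer, the unprojected gradients of distinct examples are orthogonal, and their squared norms tend to $N$. So
$$H\to LN\,I-(L-N^{-L})J .$$
The limit has diagonal $L(N-1)+N^{-L}$ and operator norm $LN$. Now apply Lemma 3.

(b) Take orthonormal vectors $v_+,v_-,v_1,\dots,v_{2M}$. Draw $i$ uniformly from $\{1,\dots,2M\}$. Set $y=+1$ if $i\le M$ and $y=-1$ otherwise, and let $x=(v_y+v_i)/\sqrt2$. Let $u$ be the normalized sum of the $M'\in[M/2,M]$ vectors $v_i$ with $i\le M$ that are absent from the sample.

Choose $c>0$ with $M^{1/L}<c^2<\frac1{\eta(L+1)}-2$. Give $W_1$ the rows $v_+-\tau v_-$, $\ v_--\tau v_+$ and $cu-\tau(v_++v_-)$. Set
$$W_k=\begin{pmatrix}1&-\tau&0\\-\tau&1&0\\-\tau&-\tau&c\end{pmatrix}\quad(1<k<L),\qquad W_L=\sqrt2\,(1,-1,-c).$$
Each training example activates only the neuron of its class, and the other preactivations are strictly negative. The network interpolates.

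As $\tau\to0$, the squared unprojected gradient tends to $2(2+c^2)$ in the first layer and to $2+c^2$ in each other layer. Thus for small $\tau$,
$$\|H\|_{\rm op}/N\le\max_nH_{nn}\le(L+1)(2+c^2)<1/\eta,$$
and Lemma 3 applies. On each unseen positive input, the output tends to $1-c^L/\sqrt{M'}<0$. These inputs have total probability at least $\frac14$. ∎

**Remarks**

- *Theorem 2 has the optimal constant.* In (a), $\mathcal W+\rho^{-2}$ tends to $L(N-1)+N^{-L}$, which can be arbitrarily close to $1/\eta$. The rank $\mathcal R$ is smaller than $\mathcal W$ only by the factor $(L-1)/L$. Near this threshold, runs started at positive loss do not terminate, since each linearized step has determinant $1-2\eta H_{nn}\neq0$.
- *The bias is specific to SGD.* At a fixed $\eta<1/L$, GD can converge to stable rank about $N$ for every $N$.
- *The rank bound of Theorem 3 is tight up to a logarithm.* In (a), start at $((1-\zeta)\rho^*,V^*)$ with $\zeta\to0$, so that all residuals equal $-\zeta$. Suppose no example is drawn more than $3BT/N$ times. While all residuals are below $2\zeta$ in absolute value, the formula for $H$ shows that each changes by at most $(16\eta LT+o(1))\zeta$, as $\tau,\zeta\to0$. So the run hovers if $\eta LT\le1/100$. For the shortest allowed $T$ and small $\eta$, this permits $\mathcal R$ of order $B/(\eta\log(N/\delta))$.
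- *For $B=1$, the sample size in Corollary 1 is optimal up to $O(L)$.* As $\eta\to0$, the largest $M$ in (b) satisfies $M/P^2\to(L/(L+1))^L\ge1/e$. This is a worst case over initializations, and the bad one depends on the sample.

## 8 Summary

**Rank, norm and noise** In a layer-normalized ReLU classifier, each fitted example has a squared gradient norm at least as large as $\mathcal R$ and $\mathcal W$. SGD can converge (Theorem 2) or hover (Theorem 3) only where one of these squared norms is $O(B/\eta)$. The bias to low rank and the bias to small $\rho$, which [1] treats separately, thus have a common cause that needs no weight decay.

**Generalization** At a smooth interpolant, the average squared per-sample gradient norm is half the trace of the Hessian. Xu et al. [1] doubt that flatness directly affects generalization, and [12] supports this doubt for unnormalized networks. In the coordinates of [1], however, flatness bounds $\rho$, and hence the test error, for every distribution on unit-norm inputs.

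**Remarks**

- We do not prove that SGD converges or hovers from a random initialization. Theorems 2 and 3 restrict where it can do so.
- For $B>1$ our statements concern finite windows rather than limits, and the absolute constants are large.
- We bound stable rank, which can be much smaller than algebraic rank.
- Theorem 1 uses rank-one per-sample gradients and homogeneity. It does not cover convolutional layers, hidden biases or per-neuron normalization.

**Conclusion** For the runs considered here, normalization turns $B/\eta$ into a capacity parameter. It limits the total stable rank, the norm $\rho$, and the number of random labels that can be fitted, independently of width.
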